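# Plain SGD on neural networks: the cost of a leap when both layers are trained

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long unmodified online SGD takes to cross the first leap of a target on Gaussian data, when both layers of a narrow two-layer network are trained together. Abbe, Boix-Adserà and Misiakiewicz proved that a layerwise, projected variant of SGD crosses a leap of size $k\ge2$ in $\tilde\Theta(d^{k-1})$ steps. They conjectured the same for SGD itself. We show that, for a bias-free network with the best constant step size, the number of steps is

$$\tilde\Theta(d^{2k-2})\ \text{ for smooth activations},\qquad \tilde\Theta(d^{k})\ \text{ for ReLU}.$$

The lower bounds hold for every polynomial target whose Hermite expansion starts at degree $k$. They cover step sizes up to $d^{-1/2}/\mathrm{polylog}(d)$, or up to $c/d$ for saturating activations. A single neuron attains them on $\mathrm{He}_k$, under a non-degeneracy condition on the activation. We also find the critical step size above which the plateau lasts for superpolynomial time. The cause is that fluctuations of the second layer shrink the first layer and then randomize its directions.

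## 1 Introduction

A neural network improves on a fixed feature map once its first layer has found the few directions on which the target depends. On isotropic data, this search takes place on a long plateau of the risk. Two lines of work bear on its length.

- **From the side of the signal.** Drift-plus-martingale analyses give $\tilde\Theta(d^{k-1})$ steps of online SGD, where $k$ is the information exponent [BGJ21] or the leap [ABM23]. They keep the output weights fixed and the neurons normalized during the search.
- **From the side of the noise.** Label noise slowly moves SGD along a manifold of minimizers towards flatter points [BGVV20, DML21, LWA22]. On a plateau, the whole unlearned target behaves like label noise.

Freezing and normalizing switch off the second effect. Removing these two modifications is left open in [ABM23], whose Conjecture 1 predicts that the exponent will not change. This leads to our question:

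> *If both layers are trained together, with no projection, does a leap of size $k$ still cost $d^{k-1}$ steps?*

**The data.** Let $x\sim\mathsf N(0,I_d)$ and $y=f_*(x)+\text{noise}$, where the noise is independent, centered and sub-Gaussian, and may be zero. The target is $f_*(x)=h(Ux)$, with $U\in\mathbb R^{P\times d}$ and $UU^\top=I_P$. The link $h$ is a fixed nonzero polynomial whose Hermite expansion has no term of degree below $k$, where $k\ge2$.

**Plain SGD.** The network is $f_{a,W}(x)=\sum_{j\le M}a_j\sigma(\langle w_j,x\rangle)$. The first layer starts from independent $w_j^0\sim\mathsf N(0,I_d/d)$. The second layer starts small, as in [ABM23]. Each step draws a fresh sample, computes $r=y-f_{a,W}(x)$, and makes the simultaneous updates

$$w_j\leftarrow w_j+\eta_1\,r\,a_j\,\sigma'(\langle w_j,x\rangle)\,x,\qquad a_j\leftarrow a_j+\eta_2\,r\,\sigma(\langle w_j,x\rangle).\tag{1}$$

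Unless stated otherwise, $\eta_1=\eta_2=\eta$. The alignment of neuron $j$ is $m_j=Uw_j/\|w_j\|$.

**The example of a quartic.** Take $h=\mathrm{He}_4$. Up to logarithms, the algorithm of [ABM23] uses $d^3$ samples and a kernel method uses $d^4$. We show that plain SGD needs $d^4$ samples to align a neuron if $\sigma$ is ReLU, and $d^6$ if $\sigma$ is GELU.

### 1.1 The order of an activation

The exponent depends on how quickly $\sigma$ becomes linear near the origin. Throughout, $G\sim\mathsf N(0,1)$.

**Assumption 1.** There are constants $K$, $\sigma_1$, $p\in[1,2]$ and $R_{\max}\in\{2,\infty\}$ such that:

1. $\sigma$ is $K$-Lipschitz, and $|\sigma(t)-\sigma_1t|\le K|t|^p$ for all $t$.
2. For $0<R\le R_{\max}$, both $\mathbb E\,\sigma'(RG)$ and $\lambda(R):=R^{-1}\mathbb E[G\,\sigma(RG)\sigma'(RG)]$ are at least $1/K$.

We call $p$ the *order* of $\sigma$. Note that $\lambda(R)$ is the derivative of $\mathbb E\,\sigma(RG)^2$ with respect to $R^2$. Some examples:

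- ReLU and leaky ReLU have order 1, and ELU has order 2. They are nondecreasing and equal $t$ for $t\geq 0$, so $R_{\max}=\infty$ works.
- GELU and SiLU have order 2. They equal $t/2$ plus an even function that increases with $|t|$, so again $R_{\max}=\infty$ works.
- The function $\tanh$ has order 2 with $R_{\max}=2$. So does a shifted sigmoid minus its value at $0$, which for almost every shift also satisfies Assumption 1 of [ABM23].

**Definition 1.** The *critical exponent* and the *plateau length* are

$$\beta=\frac{k+1-p}{3-p}\in\Big[\frac k2,\,k-1\Big],\qquad T_\eta=\min\Big(\frac1{\eta^2},\ \frac{d^{k-1}}{\eta}\Big).$$

### 1.2 Summary of our contributions

**Overview.** We prove the following picture, up to logarithmic factors. For $\eta$ below $d^{-\beta}$, the plateau lasts at least $T_\eta$ steps. For $\eta$ above $d^{-\beta}$, it outlasts every polynomial (Theorem 1). A single neuron attains the first bound (Theorem 3). Hence the best step size is $d^{-\beta}$ and the best escape time is $d^{2\beta}$.

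| Method, for $h=\mathrm{He}_k$ | Samples | Best step size |
|---|---|---|
| Layerwise projected SGD [ABM23] | $d^{k-1}$ | |
| Kernel methods | $d^{k}$ | |
| Plain SGD, ReLU ($k$ even) | $d^{k}$ | $d^{-k/2}$ |
| Plain SGD, smooth $\sigma$ | $d^{2k-2}$ | $d^{-(k-1)}$ |

**Consequences.**

- **The modifications in [ABM23] affect the exponent.** Dropping them squares the sample complexity for smooth activations. For targets of pure degree $k$, it removes the advantage in samples over kernels.
- **The second layer must be slow.** With a smooth activation and separate step sizes, escape in polynomial time requires $\eta_2\le\tilde O(d^{-(k-1)})$ (Theorem 2).
- **A step of order $1/d$ does not tune itself.** Section 3.3 of [ABM23] suggests that joint training may control the noise without rescaling the step size. In our setting, such a step gives a superpolynomial plateau for every $k\ge3$.

### 1.3 Related works

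The closest lower bound is due to Barzilai and Shamir [BS26]. They prove $\tilde\Omega(d^{k-1})$ for unprojected SGD under a gradient condition number assumption, for step sizes up to about $d^{-1/2}$. This matches the exponent of [BGJ21, ABM23]. We know of no earlier result that gives the larger exponents found here.

Two ingredients of our mechanism are known. First, optimizing out the link function squares the signal, so that gradient flow needs continuous time $d^{k-1}$ [BBSS22, BBP23]. See also [BMZ23] for two-timescale dynamics. These results do not say which step sizes are usable. Second, label noise penalizes the trace of the Hessian [BGVV20, DML21, LWA22]. In linear networks it shrinks the first layer through oscillations of the second [Z+26], and [CKYG23] studies related collapse phenomena.

Our contribution is to resolve the competition between these effects in high dimension, over superpolynomial times and down to radii that vanish with $d$. The proof is a quantitative form of the perturbed test function method [Kus84].

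Faster rates are known in other regimes: with sample reuse [LOSW24], with successive updates of the layers on one sample [TME25], and for XOR with small balanced ReLU neurons [Gla24].

## 2 Lower bounds on the length of the plateau

The constants $C_*,c_*>0$ below depend only on $h$, $\sigma$ and the noise, and $d$ is large. The parameter $L$ is any number with

$$M+\log^2d\le L\le d^{c_*}.$$

Set $\eta_{\max}=L^{-C_*}d^{-1/2}$ if $R_{\max}=\infty$, and $\eta_{\max}=c_*/d$ if $R_{\max}=2$. We say that the network is *on the plateau* if

$$\max_j\|m_j\|\le \frac{L^{C_*}}{\sqrt d}\qquad\text{and}\qquad \min_{a'\in\mathbb R^M}\mathbb E\big[(f_*-f_{a',W})^2\big]\ge\mathbb E[f_*^2]-\frac{L^{C_*}}{d^{k}}.\tag{2}$$

Thus no neuron is aligned, and even an optimal refit of the second layer gains almost nothing.

**Theorem 1 (Common step size).** *Let $\sigma$ satisfy Assumption 1. Let $\eta\le\eta_{\max}$ and $\|a^0\|^2(1+\eta d)\le L^{-C_*}$. With probability at least $1-e^{-L}$, the network is on the plateau*

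*(a) at all times $t\le\min(L^{-C_*}T_\eta,\ e^L)$;*

*(b) at all times $t\le e^L$, if $\eta\ge L^{C_*}d^{-\beta}$.*

Taking $L$ to be a small power of $d$ in (b) gives a plateau of length $\exp(d^{\Omega(1)})$. Alternatively, take $L=M+\log^2d$. If $\eta\le L^{C_*}d^{-\beta}$, then $T_\eta\ge L^{-2C_*}d^{2\beta}$, because $\beta\le k-1$. Combining (a) and (b) gives the following.

**Corollary 1.** *For polylogarithmic width, and every step size and initialization allowed by Theorem 1, plain SGD stays on the plateau for $\tilde\Omega(d^{2\beta})$ steps.*

This applies to every Hermite monomial of degree $k$. It also applies to every nested sum of monomials from [ABM23] whose first leap $k$ is its largest, with arbitrary nonzero coefficients. All these targets have leap $k$, and $2\beta>k-1$. So for these networks the sufficiency half of the leap conjecture fails, and excluding a null set of coefficients does not repair it.

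**Theorem 2 (Separate step sizes).** *Let $\sigma$ satisfy Assumption 1 with $p=2$. Suppose that $\eta_1\le\eta_{\max}$, that $\|a^0\|^2\le\eta_2$, and that*

$$L^{C_*}d^{-(k-1)}\le\eta_2\le L^{-C_*}d^{-1/2}.$$

*With probability at least $1-e^{-L}$, the network is on the plateau at all times $t\le e^L$.*

The second layer needs about $1/\eta_2$ steps to fit a fixed feature of unit size. To fall below the threshold in Theorem 2, that fit alone must take about as long as the entire conjectured plateau.

## 3 Leaving the plateau with plain SGD

Put $\psi(R)=\mathbb E[\sigma(RG)\mathrm{He}_k(G)]$. We call $\sigma$ *non-degenerate* in either of two cases:

- $p=2$ and $\psi(1)\ne0$;
- $p<2$ and $|\psi(R)|\ge R^p/K$ for all $R\le2$.

**Theorem 3 (Matching upper bound).** *Let $\sigma$ satisfy Assumption 1 and be non-degenerate. Let $h=\mathrm{He}_k$, $M=1$, $a^0=0$ and $L=1+\log^2d$. There is a constant $m_*>0$ with the following property. If*

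$$d^{-k+1/2}\le\eta\le L^{-C_*}d^{-\beta},$$

*then with probability $1-o_d(1)$, the alignment $|m_1|$ reaches $m_*$ within $L^{C_*}T_\eta$ steps. At the largest such $\eta$, this is $\tilde O(d^{2\beta})$ steps.*

So the exponents in Theorems 1 and 2 cannot be improved. ReLU is non-degenerate for even $k$. For $1<p<2$, take

$$\sigma(t)=t+\epsilon\,\mathrm{sign}(t)^k\min(|t|,A)^p,$$

with $A$ large and then $\epsilon$ small. It is non-degenerate because $\mathbb E[\mathrm{sign}(G)^k|G|^p\mathrm{He}_k(G)]$ is a nonzero multiple of $1/\Gamma(1+(p-k)/2)\neq0$. Hence every exponent in $[k,2k-2]$ occurs for some activation.

## 4 Discussion

**Summary.** For narrow, jointly trained networks, the leap does not determine the length of the first plateau. The behavior of the activation at the origin also enters, and the exponent is always at least $k$.

**Scope and future work.** The leap conjecture does not prescribe an architecture or hyperparameters, and we do not claim that every choice misses its rate. Our results concern constant step sizes up to $\eta_{\max}$, widths up to $d^{c_*}$, a first layer initialized at unit scale, and no biases. In particular, they do not contradict the experiments of [ABM23], which use networks wider than $d$. Theorem 3 gives constant alignment, not vanishing risk. Trained biases, step-size schedules, Boolean inputs and later plateaus are natural next cases.

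## Appendix A. Intuition for the proofs

This appendix is heuristic and is not used later.

Consider one neuron with norm $R$ and alignment $m$. Its output weight quickly forgets its initial value. It then fluctuates with mean of order $R^{p-2}m^k$ and variance of order $\eta$. The mean makes $\log|m|$ grow at rate $\eta R^{2p-4}m^{2k-2}$ per step.

The variance makes $\log R$ decrease at rate $\eta^2$. The decrease stops at $R^2\approx\eta d$, where it is balanced by the noise injected into the $d$ coordinates of the neuron. At that radius, the direction of the neuron is renewed every $\eta^{-2}$ steps.

The signal therefore has to exceed $\eta^2$ at $m^2=1/d$ for some $R^2\ge\eta d$. This is the condition $\eta\le d^{-\beta}$. Shrinking speeds up the search when $p<2$, which is why ReLU does better.

## Appendix B. Averaging over the second layer

### B.1 Preliminaries

**Conventions.** The constants $C,c$ depend only on $h$, $\sigma$ and the noise, and $\asymp$ means equality up to such constants. In the appendices, $X\lesssim Y$ and $X=\tilde O(Y)$ both mean $|X|\le L^CY$.

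We put $\varepsilon=L^{-C_1}$. The exponents hidden in $\lesssim$ never depend on $C_1$. We choose $C_1$ large compared with them, then $C_*$ large compared with $C_1$, and finally $c_*$ small.

We write $\Delta$ for a one-step increment. Expectations of increments are conditional on the current state. All times are at most $e^L$.

**Summary statistics.** Let $s=\mathbb E y^2$, $\phi=\sigma(Wx)$, $Q=WW^\top$ and $\Omega=WU^\top$. For a fixed number $\mu_0\ge0$, set

$$R_j=\|w_j\|,\qquad R=R_1,\qquad \rho_{jl}=\frac{Q_{jl}}{R_jR_l}\ \ (j\ne l),\qquad \mu^2=\mu_0^2+\sum_j\|m_j\|^2 .$$

Define

$$H=\mathbb E[\phi\phi^\top],\qquad N=\mathbb E[\sigma'(Wx)\sigma'(Wx)^\top],\qquad v=\mathbb E[y\phi].$$

The first two are functions of $Q$, and $v$ is a function of $(Q,\Omega)$. With $g=\eta_1r\,a\odot\sigma'(Wx)$, the updates (1) give

$$\Delta a=\eta_2r\phi,\qquad\Delta Q=g(Wx)^\top+(Wx)g^\top+\|x\|^2gg^\top,\qquad\Delta\Omega=g(Ux)^\top,\tag{3}$$

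$$\mathbb E\Delta a=\eta_2(v-Ha),\qquad\mathbb E\Delta W=\eta_1\nabla_W\big(a^\top v-\tfrac12a^\top Ha\big).\tag{4}$$

We use the abbreviations

$$\theta=\eta_2R^2,\qquad \gamma=\eta_1\eta_2,\qquad S=\eta_1R^{2p-4}\mu^{2k-2},\qquad \iota=\frac{\eta_1}{R^2},\qquad\Lambda=1+\iota d.$$

Here $\theta$ is the relaxation rate of $a$, $\gamma$ is the shrinking rate of the first layer, and $S$ is the rate of the signal.

**Regular states.** A state is *regular* if, for all $j$ and all $l\neq j$,

$$R_j\le LR_l,\qquad R_j\le\tfrac34R_{\max},\qquad|\rho_{jl}|\le\frac1{4M},\qquad\frac1{L\sqrt d}\le\mu\le\frac12 .$$

At a regular state, we freeze the numbers $R,\mu$ and use the coordinates $q=(Q/R^2,\ \Omega/(R\mu))$. We write $\Phi\in\mathcal S(Y)$ if $\Phi$ and its $q$-derivatives of each fixed order are $\lesssim Y$ within distance $L^{-10}$ of the state.

**Lemma 1.** *At a regular state,*

$$H\in\mathcal S(R^2),\qquad H\succeq L^{-3}R^2I,\qquad N\in\mathcal S(1),\qquad v\in\mathcal S(R^p\mu^k).$$

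*If $\|a\|R\le1$, then for every function $\Phi$ of $Wx$, both $\mathbb E[r^2\Phi]$ and $\mathbb E[d^{-1}\|x\|^2r^2\Phi]$ equal*

$$s\,\mathbb E\Phi+\tilde O\big((\mu+\|a\|R)\|\Phi\|_{L^2}\big).\tag{5}$$

*Proof.* The vector $Wx/R$ is Gaussian, with covariance eigenvalues in $[L^{-2}/2,\,2L^2]$. Each entry of $H/R^2$ and of $N$ is the integral, against a marginal density of this vector, of a function that does not depend on $q$. That function grows at most quadratically, uniformly in $R$. Differentiating the density gives the bounds on $H$ and $N$.

By Bessel's inequality, $H\succeq JJ^\top$ for $J=\mathbb E[\phi x^\top]$. Stein's lemma gives $J=\mathrm{diag}(\mathbb E\sigma'(R_jG))\,W$, and the lower bound on $H$ follows.

Write $h=\sum_{\mathbf n}\hat h_{\mathbf n}\mathrm{He}_{\mathbf n}$. Conditioning on $\langle w_j,x\rangle$ gives

$$v_j=\sum_{|\mathbf n|\ge k}\hat h_{\mathbf n}\,m_j^{\mathbf n}\;\mathbb E\big[(\sigma(R_jG)-\sigma_1R_jG)\,\mathrm{He}_{|\mathbf n|}(G)\big].$$

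The linear term can be subtracted because $|\mathbf n|\ge2$. Each expectation is in $\mathcal S(R^p)$ by the same change of variables, and $m_j\in\mathcal S(\mu)$. This bounds $v$.

For (5), note that $\|r^2-y^2\|_{L^2}\lesssim\|a\|R$ and $\|(d^{-1}\|x\|^2-1)r^2\|_{L^2}\lesssim d^{-1/2}\lesssim\mu$. It remains to bound $\mathrm{Cov}(h(Ux)^2,\Phi)$. The correlation between square-integrable functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors [Jan97, Chapter 10]. Here that is $\|Q^{-1/2}\Omega\|_{\rm op}\lesssim\mu$. ∎

**Truncation.** Call a sample *typical* if $\|x\|^2\le2d$ and all of $|y|$, $\|Ux\|$ and $|\langle w_j,x\rangle|/R_j$ are at most $L^C$. For suitable $C$, a sample is atypical with conditional probability at most $e^{-L^2}$. We analyze the chain that skips atypical samples. It agrees with SGD up to time $e^L$, except with probability $e^{L-L^2}$.

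The exact expectations used below are of polynomials of degree at most two in the increments (3). After normalization, their $L^2$ norms are $\lesssim1$. By Cauchy–Schwarz, skipping changes each of them by $\tilde O(e^{-L^2/2})$. Summed over $e^L$ steps, this is smaller than every error we keep, so we omit it.

**Lemma 2 (Martingale bound).** *Let $X_i$ be martingale differences with $|X_i|\le\kappa_i$, where $\kappa_i$ is predictable. Fix $\omega>0$. With probability at least $1-4e^{-2L}$, for all $u\le t\le e^L$,*

$$\Big|\sum_{u\le i<t}X_i\Big|\le3L\omega+\frac1{2\omega}\sum_{u\le i<t}\kappa_i^2 .$$

*Proof.* For each $u$ and each sign, $\exp(\pm\sum X_i/\omega-\sum\kappa_i^2/(2\omega^2))$ is a supermartingale. Apply the maximal inequality at level $e^{3L}$ and take a union bound. ∎

We apply Lemma 2 to $O(M^2)$ stopped processes, and work on the event that all these bounds hold. An unmarked sum over time runs over $u\le i<t$.

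**Lemma 3 (Barrier).** *Let $n_i\ge0$. Suppose that $|\Delta Y_i|\le\omega$ and that $Y_t-Y_u\le\sum D_i+\omega(1+\sum n_i)$ for all $u\le t$. If $D_i\le-\omega n_i$ whenever $Y_i>A$, then $Y_t\le\max(A,Y_0)+2\omega$ for all $t$.*

*Proof.* If $Y_t>A$, apply the hypothesis from the first time of the current excursion above $A$. ∎

### B.2 Bounding one step of each layer

Let $F$ be a function of $(Q,\Omega)$. Write $F_Q$ (a symmetric matrix) and $F_\Omega$ for its partial gradients, so that $\nabla_WF=2F_QW+F_\Omega U$. Let $D_F$ be the derivative in the direction $\nabla_WF$, and put

$$B=-\tfrac12D_FH+\eta_1d\,s\,F_Q\odot N,\qquad b=D_Fv .$$

**Lemma 4 (First layer).** *Consider a regular state with $\|a\|R\le1$, and a number $\alpha$ with $\|a\|\lesssim\alpha$. Set*

$$\delta=\frac{\eta_1\alpha}R,\qquad\xi=\frac\delta\mu+d\delta^2,\qquad\zeta=\eta_1\alpha R^{p-2}\mu^{k-2}.$$

*Assume $d\delta^2\le\varepsilon$ and $\nabla_qF\in\mathcal S(1)$. Then $B\in\mathcal S(\Lambda)$ and $b\in\mathcal S(R^{p-2}\mu^{k-2})$. If $F_\Omega=0$, then $b\in\mathcal S(R^{p-2}\mu^k)$. Moreover, $|\Delta q|+|\Delta F|\lesssim\xi$, and*

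$$\mathbb E\Delta F=\eta_1(a^\top Ba+a^\top b)+\tilde O\big(\xi^2+d\delta^2(\mu+\|a\|R)\big).\tag{6}$$

*In particular,*

$$\xi^2\lesssim d\delta^2\le\eta_1\alpha^2\Lambda,\qquad|\mathbb E\Delta F|\lesssim\eta_1\alpha^2\Lambda+\zeta.\tag{7}$$

*Proof.* We have $F_Q\in\mathcal S(R^{-2})$ and $F_\Omega\in\mathcal S(1/(R\mu))$. Also,

$$D_FQ=2(F_QQ+QF_Q)+F_\Omega\Omega^\top+\Omega F_\Omega^\top,\qquad D_F\Omega=2F_Q\Omega+F_\Omega .$$

So $D_F$ maps $Q/R^2$ into $\mathcal S(R^{-2})$. It maps $\Omega/(R\mu)$ into $\mathcal S(R^{-2}\mu^{-2})$, and into $\mathcal S(R^{-2})$ if $F_\Omega=0$. Lemma 1 now gives the bounds on $B$ and $b$.

On a typical sample, $|r|\lesssim1$ and $\|g\|\lesssim\eta_1\alpha$, so (3) gives $|\Delta q|\lesssim\xi$. Since $\mu^{-2}\le L^2d$, we have $\xi^2\lesssim d\delta^2\le\varepsilon$. The step therefore stays in the neighborhood where the derivative bounds hold. Taylor's formula gives

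$$\Delta F=\langle\nabla_WF,\Delta W\rangle+\|x\|^2g^\top F_Qg+\tilde O(\xi^2).$$

Take expectations, using (4) for the first term and (5) for the second. ∎

**Lemma 5 (Second layer).** *There is a constant $C_0$ such that the following holds. Fix $\alpha_0\ge\sqrt{\eta_2}$, and let $t_0$ be the first time that $\|a\|\le L^{C_0}\alpha_0$. Let $\tau$ be a stopping time before which the state is regular and*

$$\|a\|R\le1,\qquad \theta\le1,\qquad R^{p-2}\mu^k\le\alpha_0.$$

*Then*

$$\max_{t\le t_0\wedge\tau}\|a^t\|+\sum_{t<t_0\wedge\tau}\theta_t\|a^t\|\lesssim\|a^0\|,\qquad\|a^t\|\lesssim\alpha_0\ \text{ for }t_0\le t\le\tau .$$

*Proof.* The function $V=(\alpha_0^2+\|a\|^2)^{1/2}$ is 1-Lipschitz, and its Hessian is at most $1/\alpha_0$. We have

$$\|\Delta a\|\lesssim\eta_2R\le\alpha_0\sqrt\theta,\qquad \eta_2\|v\|\lesssim\theta\alpha_0,\qquad \|a\|^2/V\ge V-\alpha_0.$$

So (4) and Lemma 1 give $\mathbb E\Delta V\le-L^{-3}\theta V+\tilde O(\theta\alpha_0)$. Lemma 2 with $\omega=\alpha_0$ then gives

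$$V_t-V_u\le-L^{-3}\sum\theta_iV_i+L^C\alpha_0\Big(1+\sum\theta_i\Big).$$

Take $C_0=C+4$. Before $t_0$, half of the negative sum absorbs the last sum. If $t_0>0$, then also $\alpha_0\le\|a^0\|$. This proves the first claim. The second follows from Lemma 3, started at $t_0$. ∎

### B.3 The averaged dynamics

From now on, unless stated otherwise,

$$\alpha^2=\eta_2+R^{2p-4}\mu^{2k},\qquad\nu=\gamma\Lambda+S .$$

Fix a constant $C_2$ that does not depend on $C_1$. A regular state is *separated* if $\|a\|\le L^{C_2}\alpha$ and

$$\max\Big\{\mu^2\Lambda,\ \ \alpha^2R^2,\ \ \frac\nu\theta,\ \ \frac{\iota(\gamma+S)}{\mu^2\nu}\Big\}\le\varepsilon^2 .\tag{8}$$

Put

$$\lambda_j=\lambda(R_j)\asymp1,\qquad e_j=\frac{\gamma s^2\eta_1d\,N_{jj}}{4R_j^2}\asymp\frac{\gamma\,\eta_1d}{R_j^2},\qquad\mathcal T_j=\int_{R_j}^1\frac{2\,\mathrm dz}{s\,z\,\lambda(z)} .$$

We track the following observables $F$, with the stated drifts $\mathcal AF$.

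| $F$ | $\mathcal AF$ |
|---|---|
| $\log R_j$ | $e_j-\gamma s\lambda_j/2$ |
| $\mathcal T_j$ | $\gamma-2e_j/(s\lambda_j)$ |
| $\rho_{jl}$ | $-(e_j+e_l)\rho_{jl}$ |
| $\log\mu$ | $-\sum_je_j\lVert m_j\rVert^2/\mu^2+\eta_1b^\top H^{-1}v$ |

Each has $\nabla_qF\in\mathcal S(1)$. For $\mathcal T_j$, this uses $\lambda_j=\partial H_{jj}/\partial Q_{jj}$. By Lemmas 1 and 4, the last term in the table is $\tilde O(S)$.

**Proposition 1.** *Let $t_0\le\tau$ be stopping times such that the state is separated on $[t_0,\tau)$. For each observable in the table and all $t_0\le u\le t\le\tau$,*

$$\Big|F_t-F_u-\sum\mathcal AF_i\Big|\lesssim\varepsilon\Big(1+\sum\nu_i\Big).$$

*Each increment of $F$ in this period is $\tilde O(\varepsilon)$.*

*Proof.* **Step 1: Sizes.** Since $\eta_1\alpha^2=\gamma+S\mu^2$, we have

$$\frac{\delta^2}{\mu^2}=\frac{\iota(\gamma+S\mu^2)}{\mu^2},\qquad\frac{\zeta^2}\theta=\frac{\iota S}{\mu^2}+\frac{S^2}\theta .$$

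Also $\theta\le\alpha^2R^2$. So (8) implies

$$d\delta^2\le\eta_1\alpha^2\Lambda\le\nu\le\varepsilon^4,\qquad\xi\lesssim\varepsilon\sqrt\nu,\qquad\nu+\zeta\lesssim\varepsilon\sqrt{\nu\theta}.\tag{9}$$

Hence Lemma 4 applies, and the error term in (6) is $\tilde O(\varepsilon\nu)$.

**Step 2: The corrector.** We add to $F$ a small function whose drift cancels the dependence on $a$ in (6). Define a symmetric matrix $X$ and a vector $\pi$, both functions of $(Q,\Omega)$, by

$$XH+HX=B,\qquad H\pi=b+2Xv.$$

Set

$$\Psi=\frac{\eta_1}{\eta_2}\big(a^\top Xa+a^\top\pi\big).$$

The two linear maps being inverted have inverse norm $\lesssim R^{-2}$. Therefore $X\in\mathcal S(\Lambda/R^2)$. Since $\mu^2\Lambda\le1$, we also get $\pi\in\mathcal S(R^{p-4}\mu^{k-2})$. As a function of $(a/\alpha,q)$, the corrector $\Psi$ and its derivatives are thus $\tilde O(\chi)$, where

$$\chi:=\frac{\nu+\zeta}\theta\lesssim\varepsilon\sqrt{\nu/\theta}\le\varepsilon^2 .$$

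One step changes $a/\alpha$ by $\tilde O(\sqrt\theta)$ and $q$ by $\tilde O(\xi)$. Hence $|\Delta\Psi|\lesssim\varepsilon\sqrt\nu$.

**Step 3: The drift of the corrector.** Split $\Delta\Psi$ into the change of $q$ at fixed $a$, the change of $a$ at fixed $q$, and the mixed second difference.

By (7) applied to $\Psi(a,\cdot)/\chi$, the first part has mean $\lesssim\chi(\nu+\zeta)\lesssim\varepsilon^2\nu$. The mixed part is $\lesssim\chi\sqrt\theta\,\xi\lesssim\varepsilon^2\nu$. By (3) and (4), the remaining part has mean

$$\eta_1(2Xa+\pi)^\top(v-Ha)+\gamma\,\mathbb E[r^2\phi^\top X\phi].$$

The definitions of $X$ and $\pi$ turn the first term into

$$-\eta_1(a^\top Ba+a^\top b)+\eta_1b^\top H^{-1}v+2\eta_1v^\top XH^{-1}v .$$

Its last summand is $\lesssim S\mu^2\Lambda\le\varepsilon^2\nu$. By (5), the second term equals $\gamma s\,\mathrm{tr}(XH)+\tilde O(\varepsilon\gamma\Lambda)$, and $\mathrm{tr}(XH)=\frac12\mathrm{tr}B$. Adding (6) gives

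$$\mathbb E\Delta(F+\Psi)=\frac{\gamma s}2\mathrm{tr}B+\eta_1b^\top H^{-1}v+\tilde O(\varepsilon\nu).\tag{10}$$

**Step 4: Conclusion.** Since $\nabla_{w_j}\mathrm{tr}H=2\lambda_jw_j$,

$$\frac{\gamma s}2\mathrm{tr}B=-\frac{\gamma s}2\sum_j\lambda_j\langle w_j,\nabla_{w_j}F\rangle+2\sum_je_jQ_{jj}\frac{\partial F}{\partial Q_{jj}} .$$

The first sum vanishes for $\rho_{jl}$ and $\log\mu$, which do not change when a neuron is rescaled. For observables that depend only on $Q$, the middle term of (10) is $\lesssim S\mu^2\le\varepsilon^2\nu$. So in every case (10) equals $\mathcal AF+\tilde O(\varepsilon\nu)$.

The increments of $F+\Psi$ are $\tilde O(\varepsilon\sqrt\nu)$. Apply Lemma 2 with $\omega=\varepsilon$, and use $|\Psi|\lesssim\varepsilon$ at the two endpoints. ∎

## Appendix C. Proof of Theorems 1 and 2: staying on the plateau

**Step 0: Set-up.** We treat two regimes.

- *Regime I* is Theorem 1(a). The horizon is $T=\lfloor\min(L^{-C_*}T_\eta,e^L)\rfloor$, and we put $R_-=1$.
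- *Regime II* is Theorem 1(b) and Theorem 2. The horizon is $T=\lfloor e^L\rfloor$, and we put $R_-=\min(1,\sqrt{\eta_1d})$.

Take $\mu_0=\varepsilon^{-3}/\sqrt d$. Call a state *good* if it is regular and

$$\mu\le2\mu_0,\qquad R_-/L\le R\le L\sqrt{1+\eta_1d},\qquad\|a\|R\le1 .$$

At initialization, all of $|R_j-1|$, $|\rho_{jl}|$ and $\|m_j\|$ are at most $L/\sqrt d$, except with probability $e^{-2L}$. So the initial state is good, and $\mu=(1+o(1))\mu_0$.

**Step 1: At good states, the signal is weak and (8) holds.** In Regime I, we have $S\le L^2\eta(2\mu_0)^{2k-2}$. The choice of $T$ gives $ST\le\varepsilon$ and $\gamma T\le1$.

In Regime II,

$$\frac S\gamma\le L^2(2\varepsilon^{-3})^{2k-2}\cdot\frac{R_-^{2p-4}}{\eta_2d^{k-1}} .$$

The last fraction is at most $L^{-C_*}$. For Theorem 2 this is the hypothesis. For Theorem 1(b), the fraction equals $(\eta d^\beta)^{-(3-p)}$ if $\eta\le1/d$, and is at most $(\eta d^\beta)^{-1}$ otherwise. Hence $S\le\varepsilon\gamma$. In both regimes, along good states,

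$$\sum S_i\le\varepsilon\big(1+\gamma(t-u)\big).\tag{11}$$

At a good state, $\iota\lesssim L^{-C_*}d^{-1/2}$ and $\Lambda+R^2\lesssim L^{-C_*}\sqrt d$. We check the four terms of (8) in turn.

1. $\mu^2\Lambda\lesssim\varepsilon^{-6}d^{-1/2}$.
2. $\alpha^2R^2\le\eta_2R^2+(1+R^2)\mu^4\lesssim L^{-2C_*}+\varepsilon^{-12}d^{-3/2}$.
3. $\nu/\theta=\iota\Lambda+S/\theta$, and $\iota\Lambda\lesssim L^{-2C_*}$. In Regime II, $S/\theta\le\gamma/\theta=\iota$. In Regime I, $S/\theta=R^{2p-6}\mu^{2k-2}\lesssim\mu^2$.
4. Since $\nu\ge\gamma\iota d$, we have $\iota\gamma/(\mu^2\nu)\le1/(\mu^2d)\le\varepsilon^6$. This suffices in Regime II, where $S\le\gamma$. In Regime I, we use $\nu\ge\sqrt{\gamma\iota dS}$ to get
$$\frac{\iota S}{\mu^2\nu}\le\frac{\sqrt{S/\theta}}{\mu^2\sqrt d}\lesssim\frac1{\mu\sqrt d}\le\varepsilon^3.$$

So (8) holds at every good state.

**Step 2: The second layer forgets its initialization.** Put $\alpha_0=\sqrt{\eta_2}$ in Regime II, and $\alpha_0=\sqrt\eta+L(2\mu_0)^k$ in Regime I. At good states,

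$$R^{p-2}\mu^k\le\alpha_0\lesssim\alpha .$$

In Regime II this follows from $S\le\gamma$. In Regime I, the first inequality follows from $R\ge1/L$. For the second, use $R\le2L$ if $\eta\le1/d$, and $\mu_0^{2k}\le\eta$ otherwise.

Let $t_0$ be as in Lemma 5. Let $\tau$ be the minimum of three times: the horizon $T$, the first time the state is not good, and the first time from $t_0$ on with $\|a\|>L^{C_2}\alpha$. We show that both conditions still hold at time $\tau$, which forces $\tau=T$.

In Theorem 2, $t_0=0$. Otherwise $\eta_1=\eta_2$. Before $t_0\wedge\tau$, and while $R\in[1/2,2]$, apply Lemma 4 with $\|a^t\|$ in place of $\alpha$. By (7) and Lemma 5, the sums of $|\mathbb E\Delta F|$ and of $\xi^2$ over this period are

$$\lesssim(1+\eta d)\|a^0\|^2+\|a^0\|\le\varepsilon^2 .$$

By Lemma 2 with $\omega=\varepsilon$, every observable moves by $\tilde O(\varepsilon)$. So throughout $[0,t_0\wedge\tau]$, the state is good and

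$$R_j=1+o(1),\qquad|\rho_{jl}|\le L^{-2},\qquad\mu\le1.1\mu_0 .$$

If $\tau\le t_0$, it follows that $\tau=T$.

Otherwise, Proposition 1 applies on $[t_0,\tau]$. Let $e_-=\min_je_j$. Then $\gamma\Lambda\lesssim\gamma+e_-$ and $e_j\le CL^2e_-$. By (11), we may move the signal term of $\mathcal A\log\mu$ into the error. For large $C_1$, every observable then follows its remaining drift up to an error

$$L^{-10}\Big(1+\sum(\gamma+e_-)\Big).\tag{12}$$

**Step 3: Controlling the radii.** If $R_j^2\ge C\eta_1d$, the drift of $\log R_j$ is at most $-c(\gamma+e_-)$. If $R_j^2\le c\,\eta_1d$, it is at least $c(\gamma+e_-)$. Lemma 3 gives

$$\min\big(0.9,\ c\sqrt{\eta_1d}\big)\le R_j\le\max\big(1.1,\ C\sqrt{\eta_1d}\big).\tag{13}$$

When $R_{\max}=2$, the upper bound equals $1.1$, because $\eta_1\le c_*/d$. In Regime I, the drift is at least $e_--C\gamma$ and $\gamma T\le1$, so also $R_j\ge c$.

Next we claim that

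$$\gamma(t-u)\le CL^2\Big(1+\sum e_-\Big).\tag{14}$$

If $\eta_1\le e^{-L}$, the left side is at most 1. Otherwise (13) confines $\log R_1$ to an interval of length $CL$. Its drift is at most $e_1-c\gamma$, so (12) gives $c\gamma(t-u)\le CL+C\sum e_1$. This proves (14).

Consequently the error (12) is at most $L^{-7}(1+\sum e_-)$.

**Step 4: Controlling the ratios and the directions.** We apply Lemma 3 three times, with $\omega=2L^{-7}$ and $n_i=e_-$.

- The difference $\mathcal T_j-\mathcal T_l$ is comparable to $\log(R_l/R_j)$. Its drift is $\frac2s(e_l/\lambda_l-e_j/\lambda_j)$, which is at most $-ce_-$ once $R_l/R_j$ exceeds a constant. Hence $R_l/R_j\le C$.
- If $\pm\rho_{jl}>1/(8M)$, the drift of $\pm\rho_{jl}$ is at most $-e_-/(4L)$. Hence $|\rho_{jl}|\le1/(6M)$.
- If $\mu>1.5\mu_0$, then $\sum_j\|m_j\|^2\ge\mu^2/2$, so the drift of $\log\mu$ is at most $-e_-/2$. Hence $\mu\le1.6\mu_0$.

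**Step 5: Concluding the proof.** By Steps 3 and 4, all the conditions on $W$ in the definition of a good state hold at time $\tau$. Lemma 5 gives $\|a^\tau\|\le L^{C_2}\alpha$ for a suitable $C_2$, and then $\|a^\tau\|R\le1$ by (8). Therefore $\tau=T$, and the state is good up to time $T$.

At a good state, $\|m_j\|\le2\mu_0$. Moreover,

$$\min_{a'}\mathbb E\big[(f_*-f_{a',W})^2\big]=\mathbb E[f_*^2]-v^\top H^{-1}v .$$

Every activation in Assumption 1 also has order 1. Lemma 1 with $p=1$ therefore gives $v^\top H^{-1}v\lesssim\mu^{2k}$. This proves (2). The total failure probability is $O(M^2e^{-2L})\le e^{-L}$. ∎

## Appendix D. Proof of Theorem 3: alignment of a single neuron

**Step 0: Set-up.** Write $m=m_1$ and take $\mu_0=0$. Then $\mu=|m|$, $v=\psi(R)m^k$ and $H\asymp R^2$. With probability $1-o(1)$, initially $R=1+o(1)$ and $2/L\le\sqrt d\,|m|\le L$.

Let $I=(0,3/2]$ if $p<2$. If $p=2$, let $I$ be a small fixed neighborhood of 1. On $I$ we have $|\psi|\asymp R^p$. Differentiating the Gaussian density also gives $|\psi'|\le CR^{p-1}$ and $|H'|\le CR$. Put

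$$\bar a=R^{p-2}|m|^k\asymp|v|/H .$$

Let $R_\eta$ be the largest $R\le1$ with $R^{2p-4}d^{-(k-1)}\ge L^{2k+2}\eta$. If $p=2$, then $R_\eta=1$. If $R_\eta=1$, then $\eta d/R_\eta^2\le L^{-C_*}$, because $\beta\ge1$. Otherwise,

$$(\eta d/R_\eta^2)^{2-p}=L^{2k+2}(\eta d^\beta)^{3-p}\le L^{2k+2-C_*}.$$

In both cases,

$$\iota d\le\varepsilon^4\qquad\text{whenever }R\ge R_\eta/2.\tag{15}$$

While $|a|R\le1$, we have $|\Delta a|^2\lesssim\eta\theta$. Let $a_*=L^{C_3}\sqrt\eta$, where $C_3$ is a large constant chosen before $C_1$ and $C_2$. Lemma 2 with $\omega=a_*/L^2$ gives

$$\Big|a^t-a^u-\sum\eta H_i\Big(\frac{v_i}{H_i}-a^i\Big)\Big|\le\frac{3a_*}L\Big(1+\sum\theta_i\Big).\tag{16}$$

**Step 1: The signal rises above the fluctuations of $a$.** Run the process while

$$R\in I,\qquad R\ge R_\eta/2,\qquad|m|\ge\frac1{L\sqrt d},\qquad\bar a\le2a_*,\qquad\gamma t\le L,\qquad|a|\le L^{C_2}\alpha .$$

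These conditions hold initially, and $\bar a<a_*$ at time 0 because $\eta\ge d^{-k+1/2}$. By Lemma 5 with $\alpha_0=2a_*$, the last condition is never the one that fails.

These states are separated. Indeed, $m^{2k}\lesssim\eta$ and $\alpha^2\lesssim\eta$, which handles the first two terms of (8). The other two are $\lesssim\iota/m^2\lesssim\varepsilon^4$, by (15).

The gradient of $m$ is orthogonal to $w_1$ and has squared norm $(1-m^2)/R^2$. So the signal term of $\mathcal A\log|m|$ is

$$\frac{\eta\,b\,v}H=\frac{\eta\,k(1-m^2)\,v^2}{R^2m^2H}\asymp S .$$

By (15), $e_1\le C\varepsilon^4\gamma$. Proposition 1 now shows that $\log|m|$ has drift $\asymp S$ and $-\log R$ has drift $\asymp\gamma$, up to errors $L^{-5}(1+\sum(\gamma+S_i))$.

Since $|m|\le1$ and $\gamma t\le L$, the first of these statements forces

$$\sum S_i\le CL.\tag{17}$$

So all errors are $o(1)$. In particular, $|m|\ge0.9|m^0|$ and $R\le1+o(1)$ throughout.

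Let $t_1$ be the first time that $\bar a\ge a_*$. Unless $t_1$ comes first, $R$ reaches $(1+o(1))R_\eta$ at some time $T_0\lesssim T_\eta$. To see this, take $T_0=0$ if $R_\eta=1$. If $R_\eta<1$, the first time with $R\le R_\eta$ is at most $C\log d/\gamma$. In that case $\eta\gtrsim d^{-(k-1)}$, so $1/\gamma\lesssim T_\eta$.

While $R\le2R_\eta$, we have

$$S\ge S_0:=\tfrac14\eta R_\eta^{2p-4}(L^2d)^{-(k-1)}\ge\tfrac14L^4\gamma .$$

During the $\lceil L^2/S_0\rceil$ steps after $T_0$, the radius therefore changes only by a factor $1+o(1)$. Completing these steps would give $\sum S_i\ge L^2$, which contradicts (17). Hence

$$t_1\le T_0+\lceil L^2/S_0\rceil\lesssim T_\eta ,$$

and $R\ge(1-o(1))R_\eta$ up to time $t_1$.

**Step 2: The output weight takes the right sign.** Continue for $n=\lceil1/(\varepsilon\theta_{t_1})\rceil$ more steps. Since $\nu\le\varepsilon^2\theta$, Proposition 1 shows that $m$ and $R$ change by factors $1+o(1)$, so the conditions of Step 1 persist. Also $n\le1/\nu_{t_1}\lesssim T_\eta$.

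By the symmetry $(a,y)\mapsto(-a,-y)$, we may assume $v>0$. Then $v/H\asymp a_*$ during these steps. When $a$ lies outside $[v/(2H),\,2v/H]$, its drift in (16) points towards that interval and has size at least $c\,\theta a_*$. Over $n$ steps this would total $c\,a_*/\varepsilon$, whereas $|a|\lesssim a_*$. Single steps are $o(a_*)$, so $a$ lies in the interval at some first time $t_2\in[t_1,t_1+n]$.

**Step 3: Growth to constant alignment.** Averaging is no longer needed. Fix a small constant $r_0$ and a large constant $C_4$. From $t_2$, run the process while $|m|<m_*$ and

$$|\log(R_t/R_{t_2})|\le r_0,\qquad|m^t|\ge0.9\max_{t_2\le u\le t}|m^u|,\qquad \frac{a_*}{C_4}\le a^t\le C_4\frac{v_t}{H_t} .\tag{18}$$

Here $R_t$ is the radius at time $t$. For small $m_*$, these states are regular, with $R\in I$, $R\ge R_\eta/2$ and $aR\le1$. We show that no condition in (18) can fail first.

The first two conditions give $c\,a_*\le v_u/H_u\le Cv_t/H_t$ for $t_2\le u\le t$. Apply Lemma 3 to (16) on $[t_2,t]$, with a lower barrier at $c\,a_*/2$ and an upper barrier at $2Cv_t/H_t$. This preserves the third condition, for suitable $C_4$.

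Let $Z=\eta\,a\,v/(R^2m^2)>0$, and apply Lemma 4 with $a$ in place of $\alpha$. By (15) and (18),

$$d\delta^2=\iota d\cdot\eta a^2\le C\varepsilon^4\min(1,Z).$$

So (6) gives

$$\mathbb E\Delta\log|m|=k(1-m^2)Z+\tilde O(\varepsilon^4Z),$$

$$\mathbb E\Delta\log R=\frac\eta R\Big(a\psi'(R)m^k-\frac{a^2}2H'(R)\Big)+\tilde O(\varepsilon^4Z)=O(m^2Z)+\tilde O(\varepsilon^4Z).$$

The squared increments of both quantities are $\tilde O(\varepsilon^4Z)$. By Lemma 2, both follow their main drifts up to errors $\tilde O(\varepsilon(1+\sum Z_i))$. As in Step 1, this forces $\sum Z_i\le CL$, so the errors are $o(1)$. This preserves the second condition in (18).

It also gives $(m^i)^2\le Cm_*^2\exp(-\sum_{i\le j<t}Z_j)$ for $t_2\le i<t$. Since $Ze^{-Z}\le1-e^{-Z}$, a telescoping sum yields $\sum(m^i)^2Z_i\le Cm_*^2$. Hence

$$|\log(R_t/R_{t_2})|\le Cm_*^2+o(1)<r_0$$

for small $m_*$. This preserves the first condition.

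Finally, (18) gives $Z\ge cS_{t_2}$. We have both $S_{t_2}\gtrsim\eta d^{-(k-1)}$ and $S_{t_2}\asymp\eta a_*^2/(m^{t_2})^2\ge\eta^2$. So $Z\gtrsim1/T_\eta$. Since $\sum Z_i\le CL$, the alignment reaches $m_*$ within $\tilde O(T_\eta)$ further steps. ∎
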